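\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\it Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\I}{\mathcal{I}}

\title{The critical monopoly benefit for renewed preemption in a duopoly with two investment choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the duopoly of Dahl and Stokkereit, the leader's profit rate turns out to be $\pi_l$ or $\pi_h$ with equal probability, and the follower then copies or innovates. A sufficiently large monopoly benefit $\xi$ creates a second preemption interval, at demand levels where the follower hesitates between these choices. We prove that this requires $\xi>\pi_l+\pi_h$, so that expected monopoly profit exceeds three times expected duopoly profit. The bound is sharp for every pair $\pi_l<\pi_h$ if drift, volatility and the cost of copying may be chosen. More generally, for each non-degenerate profit distribution with compact support in $(0,\infty)$, we find the exact benefit needed for preemption above the follower's first entry levels. The lower bound holds for any positive demand process with finite present value under which the follower has an optimal policy. It is matched by geometric Poisson demand with cheap copying. Among symmetric distributions, two equally likely outcomes need the smallest benefit.
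\end{abstract}

\section{Introduction}

This paper determines how large the reward for moving first must be if a preemption race is to start again above a demand level at which it has died out.

The question comes from Dahl and Stokkereit~\cite{DS}. In their duopoly, the first firm to invest (the leader) discovers whether its technology has profit rate $\pi_l$ or $\pi_h$. It also earns a monopoly benefit $\xi$ until the other firm (the follower) invests. The follower may copy at a reduced cost, or innovate by paying in full for an untried technology. After a low outcome it may be optimal to copy at moderate demand, to innovate at high demand, and to wait in between. This hesitation gives the leader a new spell of monopoly. Dahl and Stokkereit observe that for sufficiently large $\xi$ it produces a second interval on which the leader's payoff $L$ exceeds the follower's payoff $F$. Their main theorem is stated for this situation, but they give no estimate of the required $\xi$. We prove three results.

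\begin{itemize}
\item For given $\pi_l<\pi_h$, the hypotheses of \cite[Theorem 4.1]{DS} can be met by some drift, volatility and copying cost if and only if
\[
\xi>\pi_l+\pi_h
\]
(Theorem~\ref{thm:main}). Entry must therefore destroy more than two thirds of the leader's expected profit rate.

\item Let the profit rate $\pi$ be any non-constant random variable with compact support in $(0,\infty)$ and mean $\mu$. Allow any positive demand process with finite present value, and let the follower act optimally. Then $L>F$ is possible above the follower's first entry levels, for some demand process and copying cost, if and only if $\xi$ exceeds
\begin{equation}\label{eq:xistar}
\xi^*:=\mu\,\inf_{0<p<\mu}\frac{E[(\pi-p)^+]}{(\mu-p)\,P(\pi\le p)},
\end{equation}
where division by zero gives $+\infty$ (Theorem~\ref{thm:general}). We have $\xi^*\ge2\mu$ for symmetric distributions and $\xi^*\ge4\mu$ for symmetric unimodal ones.

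\item With two equally likely outcomes and a given geometric Brownian demand, the critical value of $\xi/\mu$, over all outcome spreads and copying costs, is the infimum of an elementary function of two variables (Theorem~\ref{thm:gbm}). For a standard textbook calibration it lies between $4$ and $4.5$.
\end{itemize}

The economic reason for a bound is as follows. Suppose the follower would have entered at once in a smaller market. Then its expected discounted outlay in the present market is at least the cost of copying. Compared with innovating at once, hesitation can thus save it no more than the discount for copying. This limits the revenue it will forgo, and with it the leader's rent. But the same discount is a handicap which the leader bears after every outcome.

\subsection{Literature overview}

Preemption in technology adoption was analyzed by Fudenberg and Tirole~\cite{FT}. Second mover advantages from information or spillovers appear in Hoppe~\cite{Hoppe}, Thijssen et al.~\cite{THK} and Femminis and Martini~\cite{FM}. The waiting interval between two alternative projects is due to D\'ecamps et al.~\cite{DMV}, and Nishihara and Ohyama~\cite{NO} study such a choice in a duopoly. The closest work is \cite{DS}, from which we take the model and, in the Brownian case, the form of the follower's policy. Remark 2.1 of that paper expects the computations to become unmanageable with many outcomes. Our general bound avoids this, since its proof does not solve the follower's stopping problem.

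Steg~\cite{StegP} treats general revenue processes with one investment opportunity per firm, and gives conditions under which the preemption region is empty. In \cite{StegS} he constructs equilibria when first and second mover advantages alternate arbitrarily, taking $L$ and $F$ as given. We ask instead when a choice of technology can generate such an alternation. We know of no earlier lower bound on the benefit needed.

The method is borrowed from mechanism design. We use an envelope argument, as in Milgrom and Segal~\cite{MS}, and write a convex value function as a mixture of cutoff payoffs. This is the device behind the optimality of posted prices, see Myerson~\cite{Myerson} and Riley and Zeckhauser~\cite{RZ}.

\subsection{Structure of the paper}

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:payoff} relates the leader's rent to the follower's option value. The threshold \eqref{eq:xistar} is established in Section~\ref{sec:critical}. Section~\ref{sec:brownian} gives the sharp results for the original Brownian model, and Section~\ref{sec:conclusion} concludes.

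\section{The model}\label{sec:model}

Time is counted from the leader's investment, and $r>0$ is the interest rate. Demand is $Z_t=zY_t$, where $z>0$ and $Y$ is a positive, right-continuous process adapted to a filtration $(\mathcal F_t)$, with
\[
Y_0=1,\qquad \Lambda:=E\int_0^\infty e^{-rt}Y_t\,dt<\infty .
\]
In all our examples $\log Y$ has stationary independent increments, so the payoff functions do not depend on the date of the leader's investment.

The leader pays $\I>0$, and both firms then observe its profit rate $\pi$. This random variable is independent of $(\mathcal F_t)$, is not constant, and has compact support in $(0,\infty)$ and mean $\mu$. The leader earns $(\pi+\xi)Z_t$ per unit of time until the follower invests, and $\pi Z_t$ afterwards. Here $\xi>0$.

The follower earns nothing until it invests. Copying costs $(1-\theta)\I$, where $\theta\in(0,1)$, and yields $\pi Z_t$. Innovating costs $\I$ and yields an independent profit rate with mean $\mu$.

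The model of \cite{DS} is the case where $\pi$ equals $\pi_l$ or $\pi_h$ with probability $\frac12$ each, and
\[
dZ_t=\alpha Z_t\,dt+\sigma Z_t\,dB_t,\qquad \alpha<r,\quad \sigma>0 .
\]
We call it the \emph{Brownian model}.

In all computations we measure money in units of $\I$, and write $z$ for $\Lambda\mu z/\I$. We also put
\[
\rho:=\pi/\mu,\qquad k:=\xi/\mu,
\]
so that $E[\rho]=1$. Copying at once is then worth $\rho z-(1-\theta)$, and innovating at once is worth $z-1$. The points of the support of $\rho$ are called \emph{outcomes}.

\section{The payoff functions}\label{sec:payoff}

\subsection{The follower's payoff: $F(z)$}

A \emph{policy} consists of a stopping time $\tau\in[0,\infty]$ and an event $H\in\mathcal F_\tau$. The follower invests at $\tau$, copying on $H$ and innovating on $H^c$. Let
\[
x_1:=\frac1\Lambda E\Big[1_H\int_\tau^\infty e^{-rt}Y_t\,dt\Big],\qquad d_1:=E[1_He^{-r\tau}],
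\]
and define $x_2,d_2$ in the same way with $H^c$. The sums $x:=x_1+x_2$ and $d:=d_1+d_2$ lie in $[0,1]$ and depend only on $\tau$. The policy is worth $Az-K$, where
\[
A:=\rho x_1+x_2,\qquad K:=(1-\theta)d_1+d_2 .
\]
For every real $\rho$, let $f(z,\rho)$ be the supremum of $Az-K$ over all policies. The follower's payoff is $F(z):=E[f(z,\rho)]$.

We call a demand level $z$ \emph{mature} if, for each outcome $\rho$, immediate investment is optimal at some lower level. That is, there is $z_0\in(0,z)$, possibly depending on $\rho$, with
\[
f(z_0,\rho)=\max\{\rho z_0-(1-\theta),\,z_0-1\}.
\]
This is what we mean by being above the follower's first entry levels. The second preemption interval of \cite{DS} consists of mature levels, see Section~\ref{sec:brownian}.

\begin{lemma}\label{lem:mature}
Let $z$ be mature.
\begin{enumerate}
\item[(i)] For each outcome $\rho$, every optimal policy at $(z,\rho)$ has $K\ge1-\theta$.
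\item[(ii)] For each real $\rho\ge1$ we have $f(z,\rho)=\rho z-(1-\theta)$, and every optimal policy at $(z,\rho)$ has $x=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(A_0,K_0)$ belong to an immediate investment which is optimal at $z_0<z$, and let $(A,K)$ be optimal at $z$. The two optimality conditions give
\[
(A-A_0)z\ \ge\ K-K_0\ \ge\ (A-A_0)z_0 .
\]
Hence $A\ge A_0$, and then $K\ge K_0\ge1-\theta$.

(ii) Some outcome is less than $1$. Take $z_0$ and $(A_0,K_0)$ for this outcome, so that $A_0\le1$ and $K_0\ge1-\theta$. Postponing the same investment to a stopping time $\tau$ is worth $A_0z_0x-K_0d$, which is at most $A_0z_0-K_0$. Therefore
\[
(1-\theta)(1-d)\le z_0(1-x)\qquad\text{for every }\tau .
\]
For $\rho\ge1$, the value of any policy at $z$ is consequently at most
\[
\rho zx-(1-\theta)d\ \le\ \rho z-(1-\theta)-(\rho z-z_0)(1-x).
\]
Both claims follow, because $\rho z>z_0$ and copying at once is feasible.
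\end{proof}

\subsection{The leader's payoff: $L(z)$}

The leader's payoff depends on the policy which the follower uses. We assume throughout that, at the level $z$ considered, the follower uses an optimal policy after each outcome, with $x$ measurable in the outcome. Ties may be broken in any way. The leader's \emph{rent} is
\[
R(z,\rho):=z(1-x)=\frac z\Lambda E\int_0^\tau e^{-rt}Y_t\,dt\ \ge0,
\]
and its payoff is $L(z):=E[\rho z-1+kR(z,\rho)]$. We say that there is \emph{preemption} at $z$ if $L(z)>F(z)$.

Fix $z$, and let $S:=1-\rho$ be the shortfall of the outcome from its mean. For $s\in\mathbb R$, define the follower's gain over immediate copying,
\[
G(s):=f(z,1-s)-\big[(1-s)z-(1-\theta)\big].
\]
Then
\begin{equation}\label{eq:diff}
L(z)-F(z)=E\big[kR(z,\rho)-G(S)\big]-\theta .
\end{equation}
The next lemma shows that one measure controls both terms in the expectation, for all outcomes at once.

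\begin{lemma}\label{lem:measure}
Let $z$ be mature. There is a finite measure $\nu$ on $[0,\infty)$ with $\int t\,\nu(dt)\le\theta$ such that, for every outcome $\rho=1-s$,
\[
G(s)=\int(s-t)^+\,\nu(dt),\qquad R(z,\rho)\le\int t\,1_{\{t\le s\}}\,\nu(dt).
\]
\end{lemma}

\begin{proof}
The function $G$ is the supremum, over all policies, of the affine functions
\begin{equation}\label{eq:affine}
s\ \longmapsto\ z(1-x_1)\,s-z(1-x)-\big[K-(1-\theta)\big].
\end{equation}
Their slopes lie in $[0,z]$, and $G$ vanishes on $(-\infty,0]$ by Lemma~\ref{lem:mature}(ii). So $G$ is finite and convex, and its right derivative $G'_+$ takes values in $[0,z]$. Define $\nu$ by $\nu([0,s])=G'_+(s)$ for $s\ge0$. This gives the formula for $G$ on all of $\mathbb R$.

Innovating at once shows that $G(s)\ge zs-\theta$. Hence, for all $s\ge0$,
\[
\int_{[0,s]}t\,\nu(dt)=sG'_+(s)-G(s)\le\theta ,
\]
and letting $s\to\infty$ gives $\int t\,\nu(dt)\le\theta$.

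Now let $1-s$ be an outcome. If $s\le0$, the rent is zero by Lemma~\ref{lem:mature}(ii). If $s>0$, the function \eqref{eq:affine} of the follower's optimal policy supports $G$ at $s$, so $z(1-x_1)\le G'_+(s)$. By Lemma~\ref{lem:mature}(i),
\[
R(z,\rho)\le z(1-x)+K-(1-\theta)=z(1-x_1)s-G(s)\le sG'_+(s)-G(s).
\]
The right hand side is the required integral.
\end{proof}

\section{The critical monopoly benefit}\label{sec:critical}

\subsection{The exact threshold}

Define
\[
\Phi(k):=\sup_{0<y<1}\Big\{kP(\rho\le y)-\frac{E[(\rho-y)^+]}{1-y}\Big\}.
\]
Comparing with \eqref{eq:xistar}, we see that $\Phi(\xi/\mu)\le0$ if and only if $\xi\le\xi^*$. By \emph{geometric Poisson demand} we mean $Y_t=m^{J_t}$, where $m>1$ and $J$ is a Poisson process with its own filtration.

\begin{theorem}\label{thm:general}
Fix $r,\I,\xi>0$ and a distribution of $\pi$ as in Section~\ref{sec:model}. For every demand process, every $\theta\in(0,1)$ and every mature level $z$ at which the follower acts optimally, we have in the original money units
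\begin{equation}\label{eq:bound}
\frac{L(z)-F(z)}{\theta\I}\le\Phi(\xi/\mu).
\end{equation}
The supremum of the left hand side over $\theta$, geometric Poisson demands and mature levels equals $\Phi(\xi/\mu)$.

In particular, preemption occurs at a mature level for some demand process and some $\theta$ if and only if $\xi>\xi^*$.
\end{theorem}

\begin{proof}
We first prove the inequality and then construct the examples. Both steps use the identity $E[(\rho-y)^+]=1-y+E[(y-\rho)^+]$.

\begin{enumerate}
\item \emph{The bound holds for every demand process:}

For $t>0$, let
\[
h(t):=kP(S\ge t)-\frac{E[(S-t)^+]}{t}.
\]
Let $\rho_{\min}\in(0,1)$ be the lowest outcome. Then $h(t)=0$ for $t>1-\rho_{\min}$. Substituting $y=1-t$, we get
\[
\sup_{t>0}h(t)=\sup_{0<t<1}h(t)=1+\Phi(k)\ge0 .
\]
Insert Lemma~\ref{lem:measure} into \eqref{eq:diff} and apply Fubini's theorem. An atom of $\nu$ at zero contributes a non-positive term, so
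\[
L(z)-F(z)\le\int_{(0,\infty)}h(t)\,t\,\nu(dt)-\theta\le(1+\Phi(k))\theta-\theta=\theta\Phi(k).
\]

\item \emph{Geometric Poisson demand approaches the bound:}

Fix $y\in(0,1)$ and $0<\delta<y/2$. Let $m:=y/\delta$, and let $J$ have rate $\lambda:=r\delta/(1-\delta)$ and jump times $T_1<T_2<\cdots$, with $T_0:=0$. Then $E[e^{-rT_n}]=\delta^n$. The growth rate of $E[Y_t]$ is $\lambda(m-1)=r(y-\delta)/(1-\delta)<r$, so $\Lambda<\infty$.

Fix an outcome $\rho$, and put $g(z):=\max\{\rho z-(1-\theta),z-1\}$. By the strong Markov property, $f(z,\rho)=\sup_\tau E[e^{-r\tau}g(Z_\tau);\tau<\infty]$. Consider
\[
W(z):=\sup_{n\ge0}\delta^ng(m^nz)=\sup_{n\ge0}\max\{\rho zy^n-(1-\theta)\delta^n,\ zy^n-\delta^n\}.
\]
The terms are eventually positive and tend to zero, so the supremum is positive and attained. We have $W\ge g$ and $W(z)\ge\delta W(mz)$. The last inequality says that $\lambda(W(mz)-W(z))\le rW(z)$, so $e^{-rt}W(Z_t)$ is a positive supermartingale. Thus
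\begin{equation}\label{eq:verify}
E[e^{-r\tau}g(Z_\tau);\tau<\infty]\le E[e^{-r\tau}W(Z_\tau);\tau<\infty]\le W(z).
\end{equation}
Equality holds for a suitable $\tau=T_n$. So $f(\cdot,\rho)=W$, and optimal policies exist.

Put $\bar z:=(1-\delta)/(1-y)$. For $a,b>0$, the sequence $c_n:=ay^n-b\delta^n$ satisfies
\[
c_n-c_{n+1}=\delta^n(1-y)(am^n-b\bar z).
\]
It is therefore largest at $n=0$ if $a\ge b\bar z$. If $a<b\bar z\le ma$, it is largest at $n=1$, and $c_1>c_0$.

Choose an integer $j\ge1$ with $y^j\le\rho_{\min}/2$, and set
\[
z_0:=\delta^j,\qquad 1-\theta:=\tfrac12\rho_{\min}(1-y)z_0,\qquad z:=(1-\delta)\bar z .
\]
Since $\delta<y/2$, we have $z_0<1<z<\bar z<mz$. Also $1-\theta<\delta$.

For every outcome, $\rho z_0\ge(1-\theta)\bar z$. Hence the copying terms in $W$ are largest at $n=0$, both at $z_0$ and at $z$. At $z_0$, the innovation terms $z_0y^n-\delta^n$ are non-positive for $n\le j$. For $n>j$ they are at most $\rho_{\min}z_0/2$, and $\rho_{\min}z_0/2\le\rho z_0-(1-\theta)$. So copying at once is optimal at $z_0$ after every outcome, and $z$ is mature.

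At $z$ the innovation terms are largest at $n=1$. This gives
\[
f(z,\rho)=\max\{\rho z-(1-\theta),\ yz-\delta\},
\]
and hence
\[
G(1-\rho)\le z(y-\rho)^+\le\frac{(y-\rho)^+}{1-y}.
\]
If $\rho\le y-\delta$, then $yz-\delta$ exceeds both $\rho z-(1-\theta)$ and $z-1$, so $W(z)>g(z)$. The first inequality in \eqref{eq:verify} is then strict unless $\tau\ge T_1$ almost surely. Every optimal policy therefore has $x\le E[e^{-rT_1}Y_{T_1}]=y$, and so $R(z,\rho)\ge z(1-y)=(1-\delta)^2$. By \eqref{eq:diff},
\[
L(z)-F(z)\ge k(1-\delta)^2P(\rho\le y-\delta)-\frac{E[(y-\rho)^+]}{1-y}-\theta .
\]
As $\delta\downarrow0$ we have $\theta\to1$, and the right hand side tends to
\[
kP(\rho<y)-\frac{E[(\rho-y)^+]}{1-y}.
\]
Taking limits from the right in $y$ shows that the supremum of this expression over $y\in(0,1)$ is $\Phi(k)$.
\end{enumerate}
\end{proof}

\subsection{The role of the profit distribution}

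One might hope that additional outcomes, each with its own waiting interval, make renewed preemption easier to obtain. For symmetric distributions they raise the threshold.

\begin{corollary}\label{cor:shape}
Let $\pi$ be as in Section~\ref{sec:model}.
\begin{enumerate}
\item[(i)] We have $\xi^*\ge\mu/P(\pi<\mu)$, with equality if $\pi$ takes two values.
\item[(ii)] If $\pi$ is symmetric about $\mu$, then $\xi^*\ge2\mu$, with equality if and only if $\pi$ takes two values.
\item[(iii)] If $\pi$ is symmetric and unimodal, then $\xi^*\ge4\mu$, with equality if $\pi$ is uniform on an interval.
\end{enumerate}
\end{corollary}

\begin{proof}
With $X:=\mu-\pi$, formula \eqref{eq:xistar} reads
\begin{equation}\label{eq:ratio}
\frac{\xi^*}{\mu}=\inf_{0<t<\mu}\frac{t+E[(X-t)^+]}{t\,P(X\ge t)} .
\end{equation}

(i) The quotient is at least $1/P(X>0)$. For two values, equality holds at $t=\max X$.

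(ii) By symmetry the quotient equals $\big(2+E[(|X|-t)^+]/t\big)/P(|X|\ge t)\ge2$. Suppose it tends to $2$ along $t_n\in(0,\mu)$. Then $P(|X|<t_n)\to0$ and $E[(|X|-t_n)^+]\to0$. So $|X|-t_n\to0$ in probability, and $|X|$ is constant. The converse follows from (i).

(iii) We must show that $t+E[(X-t)^+]-4tP(X\ge t)\ge0$ for all $t>0$. This expression is affine in the law of $X$. By Khinchine's theorem \cite{DJ}, a symmetric unimodal law is a mixture of uniform laws on intervals $[-b,b]$, $b\ge0$. For such a uniform law the expression equals $t$ if $t\ge b$. If $t<b$, it equals
\[
t+\frac{(b-t)^2}{4b}-\frac{2t(b-t)}{b}=\frac{(b-3t)^2}{4b},
\]
which is non-negative and vanishes at $t=b/3$.
\end{proof}

\begin{remark}\label{rem:cournot}
{\rm At a mature level the rent vanishes when $\pi\ge\mu$. Hence \eqref{eq:bound} also holds for an outcome-dependent benefit which is at most $\xi$ whenever $\pi<\mu$.

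Suppose, for example, that the benefit is calibrated so that $\pi$ is a firm's profit in a symmetric interior Cournot equilibrium with constant marginal cost, and $\pi+\xi(\pi)$ is the monopoly profit in the same market. Assume that the demand curve is smooth and downward sloping. If the Cournot margin is $M$ and total output is $Q$, then $\pi=MQ/2$, and the first order condition says that inverse demand has slope $-2M/Q$.

If demand is log-concave in price, output at margin $M'$ is therefore at most $Qe^{-(M'-M)/(2M)}$. Maximizing over $M'$ gives $\pi+\xi(\pi)\le4\pi/\sqrt e<3\pi$. If instead revenue is concave in output, industry profit lies below its tangent at $Q$, which has slope $-M$. This gives $\pi+\xi(\pi)\le4\pi$. Profit bounds of this kind are standard, see e.g.\ Anderson and Renault~\cite{AR}.

By Corollary~\ref{cor:shape}, preemption at a mature level is impossible in the first case for all symmetric distributions, and in the second case for all symmetric unimodal ones.}
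\end{remark}

\section{The Brownian model}\label{sec:brownian}

The examples above use jumps and almost free copying. We now show that the threshold is sharp within the model of \cite{DS} itself.

Let $\gamma>1$ and $\beta<0$ be the roots of $\frac12\sigma^2p(p-1)+\alpha p-r=0$, and put $q:=\gamma/(\gamma-1)$. The outcomes are $\rho_l:=\pi_l/\mu\in(0,1)$ and $2-\rho_l$. Write $F_L:=f(\cdot,\rho_l)$. The case considered in \cite[Section 4.2]{DS} is
\begin{equation}\tag{D}
1-\theta<\rho_l^{\,q}.
\end{equation}
Under (D), the follower's problem has the following solution, see \cite{DMV} and \cite[Section 3.2]{DS}. There are levels
\[
z_H=\frac{q(1-\theta)}{2-\rho_l}\ <\ z_1=\frac{q(1-\theta)}{\rho_l}\ \le\ z_2\ <\ z_3 .
\]
After the high outcome, the follower copies as soon as $Z_t\ge z_H$. After the low outcome, it copies on $[z_1,z_2]$, innovates on $[z_3,\infty)$ and waits elsewhere. The function $F_L$ is continuously differentiable. It equals $(1-\theta)(z/z_1)^\gamma/(\gamma-1)$ on $(0,z_1)$, and is a linear combination of $z^\gamma$ and $z^\beta$ on $(z_2,z_3)$. In particular, every $z>z_1$ is mature.

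The hypotheses of \cite[Theorem 4.1]{DS} are (D) and
\begin{itemize}
\item[(H1)] $L(z)>F(z)$ for some $z<z_1$,
\item[(H2)] $L(z)>F(z)$ for some $z\in(z_2,z_3)$.
\end{itemize}

For $z\ge z_H$, equation \eqref{eq:diff} becomes
\begin{equation}\label{eq:two}
2\big(L(z)-F(z)\big)=kR(z,\rho_l)-\big[F_L(z)-\rho_lz+1-\theta\big]-2\theta .
\end{equation}
For $0<v<1$ and $v\le u\le1$, define
\begin{align*}
U_v(u)&:=u-\frac{(v^\beta-v)\,u^\gamma+(v-v^\gamma)\,u^\beta}{v^\beta-v^\gamma},\\
N_v(u)&:=\frac{2(1-v^\gamma)}{q}+\frac{u^\gamma-\gamma v^{\gamma-1}u+(\gamma-1)v^\gamma}{\gamma}.
\end{align*}
If $\tau$ is the exit time from an interval $(a,b)\ni z$, the corresponding rent is
\begin{equation}\label{eq:exit}
z-E[e^{-r\tau}Z_\tau]=b\,U_{a/b}(z/b).
\end{equation}
Indeed, the expectation is the linear combination of $z^\gamma$ and $z^\beta$ which equals $z$ at both end points.

\subsection{The case with a given demand process}

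Our examples lie close to the boundary of (D), where the follower is only just willing to copy.

\begin{lemma}\label{lem:edge}
Let $0<v<u<1$ and $kU_v(u)>N_v(u)$. Put $\rho_l=v^{\gamma-1}$ and $\theta_0:=1-v^\gamma$. Then (D) and (H2) hold for all $\theta>\theta_0$ sufficiently close to $\theta_0$.
\end{lemma}

\begin{proof}
Since $\rho_l^{\,q}=v^\gamma$, condition (D) holds for $\theta>\theta_0$, and then $z_1<qv$. The strictly convex function
\[
\varphi(z):=\frac{(z/q)^\gamma}{\gamma-1}
\]
is tangent to $\rho_lz-(1-\theta_0)$ at $qv$, and to $z-1$ at $q$. Hence the payoff from immediate investment is at most $\varphi+\theta-\theta_0$. As $e^{-rt}\varphi(Z_t)$ is a positive martingale, it follows that $F_L\le\varphi+\theta-\theta_0$. Waiting until demand reaches $q$ and then innovating gives $F_L\ge\varphi$ on $(0,q]$.

Fix $a,b$ with $qv<a<qu<b<q$. For $\theta$ near $\theta_0$, the function $\varphi$ strictly exceeds both immediate payoffs on $[a,b]$. The follower therefore waits there, and since $a>z_1$ we have $[a,b]\subset(z_2,z_3)$. The rent increases with the stopping time, so \eqref{eq:exit} gives $R(qu,\rho_l)\ge b\,U_{a/b}(qu/b)$.

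Insert these bounds in \eqref{eq:two}. Let $\theta\downarrow\theta_0$, and then let $a\downarrow qv$ and $b\uparrow q$. We obtain
\begin{align*}
\liminf_{\theta\downarrow\theta_0}2\big(L(qu)-F(qu)\big)
&\ge kqU_v(u)-\big[\varphi(qu)-qv^{\gamma-1}u+v^\gamma\big]-2(1-v^\gamma)\\
&=q\big(kU_v(u)-N_v(u)\big)>0 .
\end{align*}
\end{proof}

The next theorem shows that no other choice of parameters does better.

\begin{theorem}\label{thm:gbm}
In the Brownian model, fix $r,\alpha,\sigma$ and $k=\xi/\mu$. There exist $\rho_l,\theta\in(0,1)$ satisfying (D) and (H2) if and only if
\[
k>k^*(\gamma,\beta):=\inf_{0<v<u<1}\frac{N_v(u)}{U_v(u)} .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:exit}, $U_v(u)$ is a rent and is positive for $v<u<1$. Sufficiency thus follows from Lemma~\ref{lem:edge}.

For necessity, assume (D), and write $F_L(w)=b_1w^\gamma+b_2w^\beta$ on $[z_2,z_3]$. Smooth fit at $z_2$ gives
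\[
(\gamma-\beta)b_2z_2^\beta=\gamma F_L(z_2)-z_2F_L'(z_2)=(\gamma-1)\rho_l(z_2-z_1)\ge0 .
\]
So $b_2\ge0$, and smooth fit at $z_3$ gives $1=F_L'(z_3)\le\gamma b_1z_3^{\gamma-1}$. Consequently
\[
F_L''(w)\ge(\gamma-1)\,w^{\gamma-2}z_3^{1-\gamma},\qquad z_2<w<z_3 .
\]
Let $z\in(z_2,z_3)$, $v:=z_2/z_3$ and $u:=z/z_3$. The function $wF_L'(w)-F_L(w)$ equals $1-\theta$ at $z_2$ and $1$ at $z_3$, so
\[
\theta=\int_{z_2}^{z_3}wF_L''(w)\,dw\ge z_3\,\frac{1-v^\gamma}{q}.
\]
Taylor's formula at $z_2$ similarly gives
\[
F_L(z)-\rho_lz+1-\theta=\int_{z_2}^z(z-w)F_L''(w)\,dw\ge z_3\,\frac{u^\gamma-\gamma v^{\gamma-1}u+(\gamma-1)v^\gamma}{\gamma}.
\]
By \eqref{eq:two} and \eqref{eq:exit}, we conclude that $2(L(z)-F(z))\le z_3\,(kU_v(u)-N_v(u))$. This is non-positive when $k\le k^*(\gamma,\beta)$.
\end{proof}

\begin{remark}
{\rm The base case of Dixit and Pindyck~\cite[Chapter 5]{DP} has $r=0.04$, $\alpha=0$ and $\sigma=0.2$. Thus $\gamma=2$ and $\beta=-1$. Here $N_v(u)=1-v^2+\frac12(u-v)^2$, and
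\[
U_v(u)=(1-u)\Big(u-v^2\,\frac{1+u+u^2}{u(1+v+v^2)}\Big)\le(1-u)(u-v^2)\le\frac{(1-v^2)^2}{4}.
\]
Hence $k^*(2,-1)\ge4$. Taking $u=\frac12$ and $v\downarrow0$ gives $k^*(2,-1)\le\frac92$. With these parameters, (H2) requires expected monopoly profit to be more than five times expected duopoly profit.}
\end{remark}

\subsection{The case with given profit rates}

We can now say exactly how far the assumption of a sufficiently large benefit in \cite{DS} can be relaxed.

\begin{theorem}\label{thm:main}
In the Brownian model, fix $0<\pi_l<\pi_h$ and $r,\I,\xi>0$.

If $\xi\le\pi_l+\pi_h$, then $L\le F$ on $(z_1,\infty)$ for all $\alpha<r$, $\sigma>0$ and $\theta$ satisfying (D). In particular, (H2) fails.

If $\xi>\pi_l+\pi_h$, there exist $\alpha\in(0,r)$, $\sigma>0$ and $\theta\in(0,1)$ for which (D), (H1) and (H2) all hold.
\end{theorem}

\begin{proof}
Note that $\pi_l+\pi_h=2\mu$, so the two cases are $k\le2$ and $k>2$.

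\begin{enumerate}
\item \emph{There is no preemption above $z_1$ when $k\le2$:}

Every $z>z_1$ is mature, and $\xi^*=2\mu$ by Corollary~\ref{cor:shape}. The claim follows from Theorem~\ref{thm:general}.

\item \emph{All three hypotheses can be met when $k>2$:}

Any $\gamma>1$ and $\beta<1-\gamma$ arise as the two roots if we take
\[
\sigma^2=-\frac{2r}{\gamma\beta},\qquad \alpha=\frac{\sigma^2}{2}(1-\gamma-\beta).
\]
Then $\alpha>0$ and $r-\alpha=\frac12\sigma^2(\gamma-1)(1-\beta)>0$. It therefore suffices to choose $\gamma$, $\beta$ and $\theta$, which we do in this order.

Fix $w\in(0,1)$ with $kw>2$ and $w>\rho_l/(2-\rho_l)$. Under (D), the level $z=wz_1$ lies in $(z_H,z_1)$, and $R(z,\rho_l)=z(1-w^{\gamma-1})$. By \eqref{eq:two}, the value of $2(L-F)$ at this level is
\[
\Delta_\gamma(\theta):=\frac{wq(1-\theta)}{\rho_l}\Big(k(1-w^{\gamma-1})+\rho_l\Big)-\frac{(1-\theta)w^\gamma}{\gamma-1}-1-\theta .
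\]
This expression is continuous in $\theta$ and does not involve $\beta$.

Put $v:=\rho_l^{1/(\gamma-1)}$ and $\theta_0:=1-v^\gamma=1-\rho_lv$. As $\gamma\to\infty$, both $v$ and $q$ tend to $1$, so
\begin{align*}
\Delta_\gamma(\theta_0)&\ \longrightarrow\ kw-2+\rho_l(1+w)>0,\\
k(v-v^\gamma)-N_v(v)&\ \longrightarrow\ (k-2)(1-\rho_l)>0 .
\end{align*}
Fix $\gamma$ so large that both left hand sides are positive. By continuity there is $u\in(v,1)$ with $k(u-u^\gamma)>N_v(u)$.

As $\beta\to-\infty$ we have $U_v(u)\to u-u^\gamma$, while $N_v(u)$ does not change. Fix $\beta<1-\gamma$ with $kU_v(u)>N_v(u)$.

Finally, take $\theta>\theta_0$ close to $\theta_0$. Lemma~\ref{lem:edge} gives (D) and (H2), and $\Delta_\gamma(\theta)>0$ gives (H1).
\end{enumerate}
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With two equally likely outcomes, a follower's hesitation between copying and innovating can restart a preemption race only if $\xi>\pi_l+\pi_h$. For every larger benefit, the situation studied by Dahl and Stokkereit occurs for some geometric Brownian demand and some copying cost. For general profit distributions, and over all demand processes, the threshold is \eqref{eq:xistar}. When outcomes are symmetric, it exceeds the benefit implied by Cournot competition with constant marginal cost and log-concave demand.

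The lower bounds concern mature demand levels, and do not restrict the shape of the set $\{L>F\}$ below the follower's first entry levels. For more than two outcomes, our matching examples use jumps in demand. We have not determined the threshold for such distributions when demand is required to be a geometric Brownian motion.

\end{document}
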